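\documentclass[10pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,bbm,algpseudocode}
\usepackage[margin=1.15in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathcal{R}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Q}{\mathfrak{Q}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\one}{\mathbbm{1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition-notation}[theorem]{Definition-Notation}
\newtheorem{example}[theorem]{Example}
\newtheorem{algorithm}[theorem]{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title[Marginal attributions of oblivious trees in nearly linear time]
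{On computing marginal feature attributions of oblivious trees in nearly linear time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The marginal (interventional) Shapley values of an oblivious decision tree, the base learner of CatBoost, are constant on each leaf and can therefore be stored in a look-up table. For a tree with $\LL$ leaves, Filom, Miroshnikov, Kotsiopoulos and Ravi Kannan gave an explicit formula that fills this table in $O(\LL^{\log_26}\log\LL)$ operations. Later algorithms lower the exponent from $\log_26\approx2.585$ to $2$. We show that the optimal exponent is $1$: the whole table can be computed exactly in $O(\LL\log^3\LL)$ operations, for any joint distribution of the features and from the leaf scores and leaf probabilities alone. The same bound holds for the Banzhaf and Owen values, and for every game value in the axiomatic class introduced by those authors. It rests on a new formula that turns each column of the table into subset convolutions. Conversely, subset convolution reduces to computing one column. We also show that cancellation is indispensable. If the positive and negative parts of the Shapley values must be computed without subtraction, then the optimal exponent is exactly $\log_23$, and it is attained by a numerically stable algorithm.
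\end{abstract}
\maketitle

\section{Introduction}
\subsection{Motivation and summary of results}
A common way to explain a prediction is to treat the features as players in a cooperative game and to divide the prediction among them by the Shapley value \cite{Shapley,LundbergLee}. Given predictors $\mathbf{X}=(X_1,\dots,X_n)$, a model $f$ and an explicand $\mathbf{x}$, the \textit{marginal game} is
\begin{equation}\label{marginal}
S\mapsto\mathbb{E}[f(\mathbf{x}_S,\mathbf{X}_{-S})]\qquad(S\subseteq\{1,\dots,n\}).
\end{equation}
The absent features keep their joint distribution here; no independence is assumed.

This article concerns \textit{oblivious} trees, in which all nodes of a level carry the same test. They are the default base learners of CatBoost \cite{CatBoost}. Filom, Miroshnikov, Kotsiopoulos and Ravi Kannan \cite{FMKR} proved that the marginal attributions of any decision tree are constant on the cells of the grid cut out by its thresholds. For an oblivious tree the cells are the realizable leaves, and their empirical probabilities are stored in the trained model. So the attributions form a table, with one row per realizable leaf and one column per feature of the tree, which can be filled without access to the data. Once this is done for each tree of an ensemble $\mathcal{T}$, an explanation costs $O(|\mathcal{T}|\log\LL)$ operations, where $\LL$ bounds the number of leaves of a tree.

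The expensive step is filling the table. The explicit formula of \cite[Theorem 3.6]{FMKR} writes one entry as a difference $\phi^+-\phi^-$ of two sums, each with up to $\frac13\LL^{\log_23}$ terms. This gives $O(\LL^{\log_26}\log\LL)$ operations in total. The best later bounds that we know are at least quadratic in $\LL$; see Section \ref{subsec:earlier}. Yet the table has at most $\LL\log_2\LL$ entries. We close this gap up to logarithmic factors.

\begin{itemize}
\setlength\itemsep{0.3em}
\item[$\blacktriangleright$] Theorem \ref{main} gives a new formula and an exact algorithm that spends $O(\log^2\LL)$ operations per entry, hence $O(\LL\log^3\LL)$ on the table. It covers every game value in the classification of \cite[Theorem 2.4]{FMKR}. When features repeat, the cost is nearly linear in the number of \textit{realizable} leaves.
\item[$\blacktriangleright$] Theorem \ref{coalitional} gives the same cost per entry for the Owen value, with any grouping of the features, and for Shapley interaction indices of any order. The remaining coalitional values of \cite{FMKR} also have nearly linear cost.
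\item[$\blacktriangleright$] Theorem \ref{optimal} shows that $\frac12\LL\log_2\LL$ multiplications are necessary. It also shows that computing one column is equivalent to subset convolution, up to a constant number of zeta transforms.
\item[$\blacktriangleright$] Theorem \ref{monotone} shows that the optimal exponent for tabulating $\phi^+$ and $\phi^-$ without subtraction is $\log_23$. Thus no regrouping or sharing of the terms of these two sums can reach the bound of Theorem \ref{main}.
\end{itemize}
Table \ref{tab} compares the bounds. Our results are theoretical, and we report no timings.

\begin{table}[ht]
\small
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|c|c|}
\hline
Method & Operations & Lower bound\\
\hline\hline
Filom et al.\ \cite{FMKR}; \textsc{Woodelf} \cite{Woodelf} & $O(\LL^{\log_26}\log\LL)$ & \\
\hline
\textsc{WoodelfHD} \cite{WoodelfHD} & $O(\LL^2\log^2\LL)$ & \\
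\hline
Enumerating coalitions (Section \ref{subsec:earlier}) & $O(\LL^2\log\LL)$ & \\
\hline\hline
Theorem \ref{monotone} ($\phi^\pm$ without subtraction) & $O(\LL^{\log_23}\log^2\LL)$ & $\frac13\LL^{\log_23}$\\
\hline
Theorems \ref{main} and \ref{optimal} & $O(\LL\log^3\LL)$ & $\frac12\LL\log_2\LL$\\
\hline
\end{tabular}
\medskip
\caption{The cost of the complete table of marginal Shapley values for one oblivious tree with $\LL$ leaves. The lower bounds are for trees without repeated features. The first applies to subtraction-free programs, and the second to all programs in the sense of Section \ref{subsec:conventions}.}
\label{tab}
\end{table}

\subsection{Outline}
Section \ref{sec:prelim} fixes the setting and reviews earlier work. Section \ref{sec:main} states the results and the algorithm. The proofs are in Appendices \ref{app:proofs} and \ref{app:general}, and Appendix \ref{app:trees} comments on trees that are not oblivious.

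\section{Preliminaries}\label{sec:prelim}
\subsection{Basic conventions and notation}\label{subsec:conventions}
\begin{itemize}
\item For a vector $\ba$ and a set $S$ of indices, $\ba_S$ and $\ba_{-S}$ are the restrictions of $\ba$ to $S$ and to its complement. The indicator of a statement is $\one[\cdot]$. Functions are multiplied pointwise.
\item An \textit{operation} is an addition, subtraction or multiplication of real numbers. A \textit{program} is a fixed sequence of operations applied to inputs, constants and earlier results. The inputs are the leaf scores and probabilities. The program and its constants may depend on the splits of the tree and on the game value. Bit lengths are treated in Proposition \ref{bits}.
\item A program is \textit{subtraction-free} if it uses only additions, multiplications and non-negative constants.
\end{itemize}

\subsection{Game values}
A game on a finite set $N$ is a function $v:2^N\to\mathbb{R}$. Let $\A=\{\alpha(s,n)\}_{0\le s<n}$ be real numbers with $\alpha(s,n)+\alpha(s+1,n)=\alpha(s,n-1)$. Induction on $w$ gives
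\begin{equation}\label{Pascal}
\sum_{j=0}^w\binom wj\alpha(s+j,n)=\alpha(s,n-w)\qquad(s+w<n);
\end{equation}
compare with \cite[Lemma E.1]{FMKR}. The associated game value is
\begin{equation}\label{value}
h_i^\A[v]:=\sum_{S\subseteq N\setminus\{i\}}\alpha(|S|,|N|)\big(v(S\cup\{i\})-v(S)\big).
\end{equation}
By \cite[Theorem 2.4]{FMKR}, these are exactly the linear, symmetric values with the null-player and carrier-dependence properties. The Shapley value $\varphi_i$ has weights
\begin{equation}\label{beta}
\alpha(s,n)=\frac{s!\,(n-s-1)!}{n!}=\int_0^1t^s(1-t)^{n-s-1}\,{\rm d}t,
\end{equation}
and the Banzhaf value has weights $\alpha(s,n)=2^{1-n}$.

Now let a partition of $N$ be given. Let $P$ be the block containing $i$, and let $\Q$ be the set of the other blocks. Two systems $\A_1,\A_2$ of weights as above define the coalitional value
\begin{equation}\label{Owen}
\mathfrak{h}_i^{\A_1,\A_2}[v]:=\sum_{R\subseteq\Q}\ \sum_{S\subseteq P\setminus\{i\}}
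\alpha_1(|R|,|\Q|+1)\,\alpha_2(|S|,|P|)\big(v(\bar R\cup S\cup\{i\})-v(\bar R\cup S)\big),
\end{equation}
where $\bar R$ is the union of the blocks in $R$. Taking the Shapley weights twice yields the Owen value \cite{Owen77}.

For both \eqref{value} and \eqref{Owen}, the marginal attributions of an ensemble are the sums of those of its trees. For each tree, the features on which it does not split receive zero and may be deleted from $N$ and from the partition \cite[Lemma 2.1, Theorem 2.4, Proposition E.2]{FMKR}. We therefore consider one tree at a time.

\subsection{Trees and their grids}\label{subsec:grid}
Let $T$ be a decision tree with tests of the form $x_q\le t$. Index the features on which it splits by $K=\{1,\dots,k\}$, where $k\ge1$. If feature $q$ has $s_q$ distinct thresholds, they cut its axis into intervals, which we label $0,\dots,s_q$. The cells of the resulting grid are indexed by
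\[
\R:=\prod_{q\in K}\{0,\dots,s_q\},\qquad\ell:=|\R|\ge2^k.
\]
The tree takes a constant value $c(\bb)$ on the cell $\bb$. Let $p(\bu)$ be the probability of the cell $\bu$, under either the true or an empirical distribution. For an explicand in the cell $\ba$, the game \eqref{marginal} is
\begin{equation}\label{game}
v_\ba(S)=\sum_{\bu\in\R}p(\bu)\,c(\ba_S,\bu_{-S})\qquad(S\subseteq K).
\end{equation}
The $i^{\rm th}$ \textit{column} for a value $h$ is $(h_i[v_\ba])_{\ba\in\R}$. The $k$ columns form the \textit{table}.

Suppose $T$ is oblivious of depth $m$, so that it has $\LL=2^m$ leaves. Every input is then compared with every threshold, and the cells are exactly the non-empty regions of leaves. These leaves are called realizable. In this case $k\le\sum_qs_q\le m$ and $\ell\le\LL$.

\subsection{Earlier algorithms and techniques}\label{subsec:earlier}
Interventional TreeSHAP \cite{Lundberg20} treats each pair of an explicand and a background point separately. Zern, Broelemann and Kasneci \cite{Zern}, Liu et al.\ \cite{FastPD}, and Nadel and Wettenstein \cite{Woodelf} aggregate the background points first. The closest later work is \textsc{WoodelfHD}, due to Wettenstein, Nadel and Boker \cite{WoodelfHD}. For an arbitrary tree of depth $m$ with $\LL$ leaves, $n_b$ background points and $n_e$ explicands, it takes time
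\[
O(n_b\LL+n_e\LL m+\LL\,2^mm^2).
\]
It applies a fast transform of length $2^m$ to the background frequencies, separately for each leaf. For an oblivious tree, with one weighted background point and one explicand per leaf, the bound is $O(\LL^2\log^2\LL)$. For the path-dependent game, which differs from \eqref{marginal}, Jiang, Zhang and Zhang \cite{qshap} treat all leaves of an oblivious tree in time $O(\LL^2\log\LL)$.

A quadratic bound also follows directly from \eqref{game}. For a fixed $S$, sum $p$ over the coordinates in $S$ and multiply the result by $c$, viewed as a matrix. This gives $v_\ba(S)$ for all $\ba$ in $O(\ell)$ operations, and hence the table in $O(k2^k\ell)$. To go below the exponent $2$, one must avoid a separate pass over the grid for each leaf or for each coalition.

We use the following known ideas. Expanding the model in a product basis and explaining each basis function is the approach of \cite{Gorji}, where the basis is the Fourier basis. The games $\chi_{A,C}$ of Appendix \ref{app:main} and their values underlie the algorithms above; see in particular \cite{Woodelf}. Detecting disjointness by grading a zeta transform by cardinality is due to Bj\"orklund, Husfeldt, Kaski and Koivisto \cite{BHKK}, and versions for larger alphabets appear in \cite{vanRooij}. Lemma \ref{product} is a transposed form of their identity. Kronecker products are applied by the method of Yates \cite{Yates}. The integral representation of the Shapley value is Owen's \cite{Owen72}, and Gaussian quadrature is applied to it for the path-dependent game in \cite{TreeGrad,Quadrature}. The lower bound of Theorem \ref{monotone} is a covering argument in the tradition of \cite{Schnorr,JerrumSnir}. Our contribution is to identify the table, as a bilinear function of all scores and all probabilities, with convolutions of this kind, and to prove the resulting upper and lower bounds.

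\section{Main results}\label{sec:main}
\subsection{Marginal values at all leaves in nearly linear time}\label{subsec:main}
We treat the label $0$ on each axis as a reference label and ignore the order of the other labels.

\begin{definition-notation}\label{notation}
For $\be\in\R$, put $[\be]:=\{q\in K\mid e_q\ne0\}$ and let $|\be|$ be the size of this set.
\begin{itemize}
\item Write $\be\preceq\ba$ if $e_q\in\{0,a_q\}$ for all $q$. Write $\be\perp\bu$ if $[\be]\cap[\bu]=\varnothing$; in that case $\be+\bu\in\R$.
\item The \textit{zeta transform} of $f:\R\to\mathbb{R}$ and its transpose are
\[
(\zeta f)(\ba):=\sum_{\be\preceq\ba}f(\be),\qquad(\zeta^\top f)(\be):=\sum_{\ba\succeq\be}f(\ba).
\]
Both are invertible (Lemma \ref{transform}), and $\zeta^{-\top}$ denotes the inverse of $\zeta^\top$.
\item Put $f^{(j)}(\be):=\one[|\be|=j]\,f(\be)$.
\item Put $d:=\zeta^{-1}c$ and $\mu:=\zeta^\top p$. Thus $d$ consists of mixed differences of scores, and $\mu(\bu)$ is the probability that feature $q$ falls in the interval $u_q$ for every $q\in[\bu]$.
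\end{itemize}
\end{definition-notation}

\begin{theorem}\label{main}
Let $T$ be a decision tree, let $p$ be any distribution on its grid, and let $h^\A$ be any value of the form \eqref{value}. For all $i\in K$ and $\ba\in\R$ one has $h_i^\A[v_\ba]=\sum_{\be\preceq\ba}\psi_i(\be)$, where
\begin{equation}\label{formula}
\psi_i(\be):=
\begin{cases}
\displaystyle\ \ \sum_{\bu\perp\be}\alpha(|\be|-1,|\be|+|\bu|)\,d(\be+\bu)\,\mu(\bu)&\text{if }e_i\ne0,\\[4mm]
\displaystyle-\sum_{\bu\perp\be,\ u_i\ne0}\alpha(|\be|,|\be|+|\bu|)\,d(\be+\bu)\,\mu(\bu)&\text{if }e_i=0.
\end{cases}
\end{equation}
Given $c$ and $p$, one column can be computed exactly in $O(k^2\ell)$ operations, and the table in $O(k^3\ell)$ operations with storage for $O(k\ell)$ numbers.

In particular, let $\mathcal{T}$ be an ensemble of oblivious trees with at most $\LL$ leaves each. Then its marginal Shapley values, at all leaves of all trees, can be computed in
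\[
O\big(|\mathcal{T}|\cdot\LL\log^3\LL\big)
\]
operations. The same holds for the Banzhaf value and for every other $h^\A$.
\end{theorem}

The proof is in Appendix \ref{app:main}.

\begin{example}
Take an oblivious tree of depth three that splits twice on the first feature and once on the second, so that $\R=\{0,1,2\}\times\{0,1\}$. The first two rows below specify the scores and a distribution with dependent features. The other rows follow from Definition-Notation \ref{notation} and \eqref{formula} with the Shapley weights.
\[
\renewcommand{\arraystretch}{1.15}
\begin{array}{c|cccccc}
 &00&10&20&01&11&21\\\hline
c&0&1&2&0&3&8\\
p&1/2&0&0&0&0&1/2\\\hline
d&0&1&2&0&2&6\\
\mu&1&0&1/2&1/2&0&1/2\\
\psi_1&-5/2&3/2&7/2&-3/2&1&3
\end{array}
\]
At $\ba=11$ the theorem gives $\varphi_1=\psi_1(00)+\psi_1(10)+\psi_1(01)+\psi_1(11)=-\frac32$. As a check, $v_\ba$ takes the values $4,2,4,3$ at $\varnothing,\{1\},\{2\},\{1,2\}$, and $\frac12(2-4)+\frac12(3-4)=-\frac32$.
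\end{example}

\begin{remark}
For an oblivious tree of depth $m$ there are $\prod_q(2s_q+1)\le3^m$ pairs $\be\perp\bu$. So even term-by-term evaluation of \eqref{formula} yields an entire column in $O(\LL^{\log_23})$ operations, which is the bound of \cite[Theorem 3.6]{FMKR} for a single entry. This simpler method may well be preferable at small depths.
\end{remark}

The nearly linear bound is attained as follows.

\begin{algorithm}\label{alg}
The input is $c$ and $p$, and the output is the table for $h^\A$.
\begin{algorithmic}[1]
\State $d\gets\zeta^{-1}c$ and $\mu\gets\zeta^\top p$
\State $F_j\gets\zeta^{-\top}d^{(j)}$ and $G_j\gets\zeta\mu^{(j)}$ for $0\le j\le k$
\State $H_r\gets\zeta^\top\big(\sum_{t=0}^{k-r}\alpha(r-1,r+t)\,F_{r+t}G_t\big)$ for $1\le r\le k$
\For{$i\in K$}
\State $\nu(\bu)\gets\one[u_i\ne0]\,\mu(\bu)$ for $\bu\in\R$
\State $G'_t\gets\zeta\nu^{(t)}$ for $1\le t\le k$
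\State $H'_r\gets\zeta^\top\big(\sum_{t=1}^{k-r}\alpha(r,r+t)\,F_{r+t}G'_t\big)$ for $0\le r<k$
\State $\psi_i(\be)\gets H_{|\be|}(\be)$ if $e_i\ne0$, and $\psi_i(\be)\gets-H'_{|\be|}(\be)$ if $e_i=0$, for $\be\in\R$
\State output $\zeta\psi_i$ as the $i^{\rm th}$ column
\EndFor
\end{algorithmic}
\end{algorithm}

With the Shapley weights and the leaf frequencies of the training set, the output equals that of the precomputation in \cite[Algorithm 3.12]{FMKR}. The look-up step and the statistical accuracy are therefore unchanged. The operation count also hides no large numbers.

\begin{proposition}\label{bits}
Suppose that the scores are integers of absolute value at most $B$, where $B\ge1$, and that $p$ is the empirical distribution of a dataset $D$, given by the number of points in each cell. Then the Shapley table can be computed exactly, as integers over a common denominator, by $O(k^3\ell)$ operations on integers of $O(\log(B\,|D|\,\ell))$ bits.
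\end{proposition}

\subsection{Owen values and interactions}
The cost in Theorem \ref{main} depends on the number of cells and of axes, but not on the lengths of individual axes. This allows us to merge a group of features into one long axis at no cost. The method also applies to the interaction index \cite{GrabischRoubens} of a non-empty set $I\subseteq K$,
\begin{equation}\label{interaction}
\mathcal{I}_I[v]:=\sum_{S\subseteq K\setminus I}\alpha(|S|,k-|I|+1)\sum_{J\subseteq I}(-1)^{|I\setminus J|}\,v(S\cup J).
\end{equation}

\begin{theorem}\label{coalitional}
In the setting of Theorem \ref{main}, fix any partition of $K$.
\begin{enumerate}
\item A column of Owen values can be computed in $O(k^2\ell)$ operations. The same holds for $\mathfrak{h}^{\A_1,\A_2}$ whenever each of $\A_1,\A_2$ consists of the Shapley or the Banzhaf weights.
\item For arbitrary $\A_1,\A_2$, a column for $\mathfrak{h}^{\A_1,\A_2}$ can be computed in $O(k^4\ell)$ operations.
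\item For the Shapley or the Banzhaf weights and any non-empty $I\subseteq K$, the vector $(\mathcal{I}_I[v_\ba])_{\ba\in\R}$ can be computed in $O(k^2\ell)$ operations.
\end{enumerate}
The implied constants are absolute. In particular, the Owen table of an oblivious tree costs $O(\LL\log^3\LL)$ operations.
\end{theorem}

See Appendix \ref{app:general} for the proof, and \cite[Theorem F.1, Proposition F.2]{FMKR} for the earlier formula and its complexity.

\subsection{Optimality and the relation to subset convolution}\label{subsec:optimal}
Let $T_m$ be an oblivious tree of depth $m$ with $m$ distinct features, so that $\R=\{0,1\}^m$. The \textit{subset convolution} of two functions on the subsets of an $m$-element set is
\[
(f*g)(B):=\sum_{C\subseteq B}f(B\setminus C)\,g(C).
\]
Let $\mathsf{S}(m)$ be the least number of operations in a program for $f*g$. Let $\mathsf{Z}(m)\le m2^{m-1}$ be the corresponding number for the zeta transform on $\{0,1\}^m$. Let $\mathsf{C}(m)$ be the corresponding number for one Shapley column of $T_m$, where the program has to be correct for all scores $c$ and all probability vectors $p$.

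\begin{theorem}\label{optimal}
Let $m\ge2$ and $\LL=2^m$.
\begin{enumerate}
\item Every program for the Shapley table of $T_m$ has at least $\frac12\LL\log_2\LL$ multiplications.
\item A Shapley or Banzhaf column of any oblivious tree of depth $m$ can be computed in $O(\mathsf{S}(m))$ operations.
\item One has $\mathsf{S}(m)=\Theta(\mathsf{C}(m)+\mathsf{Z}(m))$.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:optimal}.

\begin{remark}
The classical bound is $\mathsf{S}(m)=O(m^22^m)$ \cite{BHKK}, and part (2) transfers every improvement of it to the table. A recent result of Zhao, as reported in the preprint \cite[Section 5.6]{Tomar}, states that $\mathsf{S}(m)=O_\varepsilon(m^{1+\varepsilon}2^m)$ for every $\varepsilon>0$. With that result the table costs $O_\varepsilon(\LL\log^{2+\varepsilon}\LL)$ operations. We use it nowhere else. The optimal power of the logarithm for the whole table remains open.
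\end{remark}

\subsection{Computing without subtraction}\label{subsec:monotone}
By \eqref{game}, $\varphi_i[v_\ba]$ is a bilinear form in the indeterminates $c(\bb)$ and $p(\bu)$. Separating its monomials by the signs of their coefficients gives
\[
\varphi_i[v_\ba]=\phi_i^+(\ba)-\phi_i^-(\ba),
\]
where both forms have non-negative coefficients. These are the two sums in \cite[Theorem 3.6]{FMKR}. Algorithm \ref{alg} never computes them, and it relies on cancellation. This is harmless in the integer arithmetic of Proposition \ref{bits}, but in floating-point arithmetic one may prefer to subtract only once, at the end. The next theorem determines the cost of doing so.

\begin{theorem}\label{monotone}
Let $m\ge1$ and $\LL=2^m$.
\begin{enumerate}
\item For any oblivious tree of depth $m$, all forms $\phi_i^\pm(\ba)$, with $i\in K$ and $\ba\in\R$, are computed by a subtraction-free program with $O(k^23^m)=O(\LL^{\log_23}\log^2\LL)$ operations.
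\item Suppose the scores are non-negative, and each input, constant and operation of this program is subject to a relative error of at most $\eta\le\frac1{2m}$. Then each output has relative error $O(m\eta)$.
\item For $T_m$ and any fixed $i$, every subtraction-free program that computes the polynomials $\phi_i^+(\ba)$, $\ba\in\R$, has at least $3^{m-1}=\frac13\LL^{\log_23}$ multiplications. The same holds for $\phi_i^-$.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:monotone}. The sign assumption in (2) loses nothing, because adding a constant to all scores leaves the Shapley values unchanged.

\appendix
\section{Technical proofs}\label{app:proofs}
\subsection{Proofs for Section \ref{subsec:main}}\label{app:main}
The lemmas below hold for any grid $\R$ with $k$ axes and any functions on it, with $v_\ba$ defined by \eqref{game}. In particular, $p$ may take negative values.

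\begin{lemma}\label{transform}
One has $(\zeta^{-1}f)(\ba)=\sum_{\be\preceq\ba}(-1)^{|\ba|-|\be|}f(\be)$. Each of $\zeta,\zeta^{-1},\zeta^\top,\zeta^{-\top}$ can be applied to $f$ with fewer than $k\ell$ additions and subtractions, all of whose results have absolute value at most $\ell\max|f|$.
\end{lemma}
\begin{proof}
The relation $\preceq$ is defined coordinatewise, so $\zeta$ is the Kronecker product of the maps
\[
(f_0,f_1,\dots,f_{s_q})\mapsto(f_0,\,f_1+f_0,\,\dots,\,f_{s_q}+f_0)\qquad(q\in K).
\]
The inverse of such a map subtracts $f_0$ instead, which gives the formula for $\zeta^{-1}$. The two transposes replace $f_0$ by $f_0\pm(f_1+\dots+f_{s_q})$ and fix the other entries. Applying any of these four maps along all lines parallel to the $q^{\rm th}$ axis takes $\ell s_q/(s_q+1)$ operations and multiplies the maximum norm by at most $s_q+1$. Do this for $q=1,\dots,k$ in turn.
\end{proof}

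For disjoint $A,C\subseteq K$, define the game $\chi_{A,C}(S):=\one[A\subseteq S\subseteq K\setminus C]$. The \textit{kernel} of a linear functional $\Lambda$ on games is $\kappa(A,C):=\Lambda[\chi_{A,C}]$.

\begin{lemma}\label{expansion}
If $\Lambda$ has kernel $\kappa$, then $\Lambda[v_\ba]=(\zeta\psi)(\ba)$ for all $\ba\in\R$, where
\[
\psi(\be):=\sum_{\bu\perp\be}\kappa([\be],[\bu])\,d(\be+\bu)\,\mu(\bu).
\]
\end{lemma}
\begin{proof}
Fix $S$. Each $\bb\in\R$ is uniquely a sum $\be+\bu$ with $[\be]\subseteq S$ and $[\bu]\cap S=\varnothing$. For $\by\in\R$, the relation $\bb\preceq(\ba_S,\by_{-S})$ holds if and only if $\be\preceq\ba$ and $\bu\preceq\by$. Since $c=\zeta d$,
\[
c(\ba_S,\by_{-S})=\sum_{\be\preceq\ba}\sum_{\bu\perp\be}\chi_{[\be],[\bu]}(S)\,d(\be+\bu)\,\one[\bu\preceq\by].
\]
Multiplying by $p(\by)$ and summing over $\by$ gives the identity of games
\[
v_\ba=\sum_{\be\preceq\ba}\sum_{\bu\perp\be}d(\be+\bu)\,\mu(\bu)\,\chi_{[\be],[\bu]}.
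\]
Now apply $\Lambda$.
\end{proof}

\begin{lemma}\label{kernel}
The kernel of $h_i^\A$ is
\[
\kappa_i^\A(A,C)=
\begin{cases}
\alpha(|A|-1,|A|+|C|)&\text{if }i\in A,\\
-\alpha(|A|,|A|+|C|)&\text{if }i\in C,\\
0&\text{otherwise.}
\end{cases}
\]
\end{lemma}
\begin{proof}
For $S\subseteq K\setminus\{i\}$, consider $\chi_{A,C}(S\cup\{i\})-\chi_{A,C}(S)$. It vanishes if $i\notin A\cup C$. Otherwise it is non-zero exactly when $S$ is the union of $A\setminus\{i\}$ and a subset of $K\setminus(A\cup C)$. Its value is then $1$ if $i\in A$, and $-1$ if $i\in C$. Apply \eqref{Pascal} with $n=k$, $s=|A\setminus\{i\}|$ and $w=k-|A|-|C|$.
\end{proof}

\begin{lemma}\label{product}
Let $f,g:\R\to\mathbb{R}$, let $\be\in\R$ with $|\be|=r$, and let $0\le t\le k-r$. Then
\begin{equation}\label{ranked}
\sum_{\bu\perp\be,\ |\bu|=t}f(\be+\bu)\,g(\bu)
=\zeta^\top\Big(\big(\zeta^{-\top}f^{(r+t)}\big)\big(\zeta g^{(t)}\big)\Big)(\be).
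\end{equation}
Consequently, the function $(f\star g)(\be):=\sum_{\bu\perp\be}f(\be+\bu)g(\bu)$ can be computed on all of $\R$ in $O(k^2\ell)$ operations.
\end{lemma}
\begin{proof}
Put $F:=\zeta^{-\top}f^{(r+t)}$. The right-hand side of \eqref{ranked} is
\[
\sum_{\by\succeq\be}F(\by)\sum_{\bu\preceq\by}g^{(t)}(\bu)
=\sum_{|\bu|=t}g(\bu)\sum_{\by\succeq\be,\ \by\succeq\bu}F(\by).
\]
If $e_q$ and $u_q$ are non-zero and different for some $q$, the last inner sum is empty. Otherwise let $\bb$ be the coordinatewise maximum of $\be$ and $\bu$. The two conditions on $\by$ then say that $\by\succeq\bb$, so the inner sum equals $(\zeta^\top F)(\bb)=f^{(r+t)}(\bb)$. Since $|\bb|=r+t-|[\be]\cap[\bu]|$, this is $f(\be+\bu)$ when $\be\perp\bu$, and zero otherwise. This proves \eqref{ranked}.

To compute $f\star g$, first form $\zeta^{-\top}f^{(j)}$ and $\zeta g^{(j)}$ for all $j$. For each $r$, add the products in \eqref{ranked} over $t$, apply $\zeta^\top$ once, and read off the entries with $|\be|=r$. This takes $3(k+1)$ transforms and $O(k^2)$ pointwise sums and products.
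\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Lemmas \ref{expansion} and \ref{kernel} give the formula. Apply \eqref{ranked} to $(f,g)=(d,\mu)$ and to $(f,g)=(d,\nu)$, multiply by the weights in Algorithm \ref{alg}, and sum over $t$. This shows that $H_{|\be|}(\be)$ and $H'_{|\be|}(\be)$ are the first and the second sum in \eqref{formula}. Note that $|\be|\ge1$ if $e_i\ne0$, that $|\be|<k$ if $e_i=0$, and that $\nu^{(0)}=0$. Hence the algorithm is correct.

Lines 1--3 use $O(k)$ transforms and $O(k^2)$ pointwise sums and products of functions on $\R$. So does each pass through the loop. By Lemma \ref{transform}, each of these stages costs $O(k^2\ell)$ operations. Only $O(k)$ functions on $\R$ are kept at any time. Finally, an oblivious tree has $\ell\le\LL$ and $k\le\log_2\LL$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{bits}]
Let $\Delta:=\operatorname{lcm}(1,\dots,k)$. Chebyshev's estimate gives $\log\Delta=O(k)=O(\log\ell)$. Expanding the integrand in \eqref{beta} shows that $\alpha(s,n)$ is an integer combination of $1,\frac12,\dots,\frac1n$. Thus $\Delta\alpha(s,n)$ is an integer in $[0,\Delta]$ for $n\le k$.

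Run Algorithm \ref{alg} with $|D|p$ in place of $p$ and $\Delta\alpha$ in place of $\alpha$. Its output is linear in each of these, so it returns $\Delta|D|$ times the table, and all intermediate results are integers. By Lemma \ref{transform}, $|F_j|\le\ell^2B$ and $|G_t|,|G'_t|\le\ell^2|D|$. A weighted sum of at most $k$ products and two more transforms follow. Hence no intermediate result exceeds $k\Delta\ell^6B|D|$ in absolute value.
\end{proof}

We record one more consequence of the lemmas. Call a kernel \textit{separable} if it has the form $\lambda_1(A)\lambda_2(C)\lambda_3(A\cup C)$ for some set functions $\lambda_1,\lambda_2,\lambda_3$.

\begin{lemma}\label{separable}
Suppose the kernel of $\Lambda$ is a sum of $\rho\ge1$ separable kernels. Then $(\Lambda[v_\ba])_{\ba\in\R}$ can be computed with one application each of $\zeta^{-1},\zeta^\top,\zeta$, with $\rho$ applications of $\star$, and with $O(\rho\ell)$ further operations. The total is $O(\rho k^2\ell)$. For the Shapley and Banzhaf values one can take $\rho=2$.
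\end{lemma}
\begin{proof}
Regard $\lambda_j$ as the function $\be\mapsto\lambda_j([\be])$ on $\R$. A separable summand contributes $\lambda_1\cdot\big((\lambda_3d)\star(\lambda_2\mu)\big)$ to the function $\psi$ of Lemma \ref{expansion}. Together with Lemmas \ref{transform} and \ref{product}, this proves the bounds. By Lemma \ref{kernel}, the Shapley kernel is
\[
\one[i\in A]\,\frac{(|A|-1)!\,|C|!}{|A\cup C|!}-\one[i\in C]\,\frac{|A|!\,(|C|-1)!}{|A\cup C|!},
\]
where a term is zero if its indicator is. The Banzhaf kernel is $(\one[i\in A]-\one[i\in C])\,2^{1-|A\cup C|}$.
\end{proof}

\subsection{Proofs for Section \ref{subsec:optimal}}\label{app:optimal}
For $T_m$ we identify $\R$ with the set of subsets of $K=\{1,\dots,m\}$. A program computes polynomials in its inputs. So if it is correct for all probability vectors $p$, it is correct on the whole hyperplane $\sum_\bu p(\bu)=1$, that is, whenever $\mu(\varnothing)=1$. The numbers $d(B)$ for $B\subseteq K$, and $\mu(C)$ for $\varnothing\ne C\subseteq K$, are free affine coordinates on this set of inputs.

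\begin{proof}[Proof of Theorem \ref{optimal}]
(1) If a program has $M$ multiplications, then each of its results is a linear combination of the $M$ products plus an affine function. By Theorem \ref{main}, each $\psi_i(A)$ is a linear combination of entries of the table, so it has this form too.

For $i\notin A$, \eqref{formula} shows that $\psi_i(A)$ is a homogeneous quadratic polynomial in the coordinates above. It contains the monomial $d(A\cup\{i\})\mu(\{i\})$ with coefficient $-1/(|A|+1)$. If $j\notin A'$ and this monomial occurs in $\psi_j(A')$, then $j=i$ and $A'=A$. Hence these $m2^{m-1}$ polynomials are linearly independent modulo affine functions, and $M\ge m2^{m-1}$.

(2) Since $\sum_qs_q\le m$, there is an $m$-element set $V$ that contains all pairs $(q,j)$ with $q\in K$ and $1\le j\le s_q$. Identify $\be\in\R$ with the subset $E=\{(q,e_q)\mid e_q\ne0\}$ of $V$. Then $\R$ becomes a family closed under taking subsets, and $\preceq$ becomes inclusion. Extend all functions on $\R$ by zero, and put $\tilde f(Y):=f(V\setminus Y)$. Let $\mathbf{1}$ be the constant function and let $\sigma(Y):=(-1)^{|Y|}$. For $E\in\R$,
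\begin{align*}
(\zeta f)(E)&=(f*\mathbf{1})(E),&(\zeta^{-1}f)(E)&=(f*\sigma)(E),\\
(\zeta^\top f)(E)&=(\tilde f*\mathbf{1})(V\setminus E),&(f\star g)(E)&=(\tilde f*g)(V\setminus E).
\end{align*}
For the last identity, note that its right-hand side is $\sum_{C\subseteq V\setminus E}f(E\cup C)g(C)$. A term can be non-zero only if $E\cup C\in\R$. Then $C\in\R$, and the disjoint sets $E$ and $C$ involve no common feature, as required in the definition of $\star$.

By Lemma \ref{separable}, a column therefore costs at most $5\,\mathsf{S}(m)+O(2^m)$ operations. Moreover $\mathsf{S}(m)\ge2^m$, because subset convolution has $2^m$ distinct quadratic outputs.

(3) Part (2) and the identity $\zeta f=f*\mathbf{1}$ give $\mathsf{C}(m)+\mathsf{Z}(m)=O(\mathsf{S}(m))$. For the converse, let $f,g$ be functions on the subsets of $W=\{1,\dots,m-1\}$. For $B,C\subseteq W$ define
\begin{align*}
d(B\cup\{m\})&:=(|B|+1)!\,f(W\setminus B),&d(B)&:=0,\\
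\mu(C\cup\{m\})&:=g(C)/|C|!,&\mu(C)&:=\one[C=\varnothing].
\end{align*}
Put $c:=\zeta d$ and $p:=\zeta^{-\top}\mu$. Since $\mu(\varnothing)=1$, a program for the $m^{\rm th}$ column is correct on this input. Applying $\zeta^{-1}$ to its output gives $\psi_m$. For $A\subseteq W$, \eqref{formula} reads
\[
\psi_m(A)=-\sum_{C\subseteq W\setminus A}\frac{|A|!\,|C|!}{(|A|+|C|+1)!}\,d(A\cup C\cup\{m\})\,\mu(C\cup\{m\})
=-|A|!\,(f*g)(W\setminus A).
\]
On $\{0,1\}^m$, the maps $\zeta^{-1}$ and $\zeta^{-\top}$ are obtained from $\zeta$ by sign changes and by complementing indices. Thus $\mathsf{S}(m-1)\le\mathsf{C}(m)+3\,\mathsf{Z}(m)+O(2^m)$. Splitting both factors of a convolution according to whether their argument contains $m$ gives $\mathsf{S}(m)\le3\,\mathsf{S}(m-1)+2^{m-1}$. Finally $\mathsf{Z}(m)\ge2^m-1$, because that many distinct outputs of $\zeta$ are not inputs. Hence $\mathsf{S}(m)=O(\mathsf{C}(m)+\mathsf{Z}(m))$.
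\end{proof}

\subsection{Proofs for Section \ref{subsec:monotone}}\label{app:monotone}
For labels $a,b,u$ on one axis and $0\le t\le1$, define
\begin{gather*}
\tau_t(a,b,u):=t\,\one[b=a]+(1-t)\,\one[b=u],\\
\tau^+(a,b,u):=\one[b=a\ne u],\qquad\tau^-(a,b,u):=\one[b=u\ne a].
\end{gather*}
The coefficient of $c(\bb)p(\bu)$ in $v_\ba(S)$ is $\prod_{q\in S}\one[b_q=a_q]\prod_{q\notin S}\one[b_q=u_q]$. Substitute this and \eqref{beta} in \eqref{value}, and use $\one[b=a]-\one[b=u]=\tau^+-\tau^-$. As $\tau^+$ and $\tau^-$ have disjoint supports, we obtain
\begin{equation}\label{integral}
\phi_i^\pm(\ba)=\int_0^1\sum_{\bb,\bu\in\R}c(\bb)\,p(\bu)\,\tau^\pm(a_i,b_i,u_i)\prod_{q\ne i}\tau_t(a_q,b_q,u_q)\,{\rm d}t.
\end{equation}

\begin{proof}[Proof of Theorem \ref{monotone}]
(1) The integrand in \eqref{integral} has degree at most $k-1$ in $t$. The Gauss--Legendre rule with $\lceil k/2\rceil$ nodes is exact for it, and has positive weights and nodes in $(0,1)$. It thus suffices to evaluate the integrand for all $\ba$ in $O(3^m)$ operations, for a fixed node $t$, feature $i$ and sign.

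Let $\delta_j$ be the indicator of the label $j$. On an axis with $s_q=1$, a check of the eight triples $(a,b,u)$ shows that
\[
\tau_t=\delta_0\otimes\delta_0\otimes(\delta_0+t\delta_1)
+((1-t)\delta_0+\delta_1)\otimes\delta_1\otimes\delta_1
+\delta_1\otimes((1-t)\delta_0+t\delta_1)\otimes\delta_0.
\]
On an axis with $s_q\ge2$ we use
\[
\tau_t=\sum_jt\,\delta_j\otimes\delta_j\otimes\mathbf{1}+\sum_j(1-t)\,\mathbf{1}\otimes\delta_j\otimes\delta_j,
\]
and on the $i^{\rm th}$ axis we use $\tau^+=\sum_j\delta_j\otimes\delta_j\otimes(\mathbf{1}-\delta_j)$ or $\tau^-=\sum_j(\mathbf{1}-\delta_j)\otimes\delta_j\otimes\delta_j$. Put $n_q:=s_q+1$. In every case the factor for axis $q$ has the form
\[
\sum_{z=1}^{r_q}U_q(z,a)\,V_q(z,b)\,W_q(z,u)
\]
with non-negative $r_q\times n_q$ matrices $U_q,V_q,W_q$, where $r_q$ is $3$, $2n_q$ or $n_q$, respectively. Since $(s+1)^2\le3^s$ for $s\ge2$, we always have
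\begin{equation}\label{sizes}
r_q\le3^{s_q},\qquad r_qn_q\le2\cdot3^{s_q},\qquad n_q\le\tfrac23\cdot3^{s_q}.
\end{equation}
Let $U,V,W$ be the Kronecker products of these matrices over $q\in K$. As a function of $\ba$, the integrand equals $U^\top\big((Vc)(Wp)\big)$.

Apply $V$ one axis at a time, in the order $q=1,\dots,k$. By \eqref{sizes}, stage $q$ takes at most
\[
2r_qn_q\prod_{j<q}r_j\prod_{j>q}n_j\le4\cdot3^m\,(2/3)^{k-q}
\]
operations, so the total is at most $12\cdot3^m$. The same count holds for $W$, and for $U^\top$ with the axes taken in reverse order. The pointwise product takes $\prod_qr_q\le3^m$ multiplications. All constants are non-negative, and nothing is subtracted.

(2) Say that a computed number has \textit{order} $j$ if it lies between $(1-\eta)^j$ and $(1+\eta)^j$ times its exact value. Inputs and constants have order $1$. All numbers are non-negative, so operands of orders $j,j'$ give a sum of order $\max(j,j')+1$ and a product of order $j+j'+1$. Stage $q$ of any of the three linear maps raises the order by $O(r_q+n_q)=O(s_q)$. The quadrature sum raises it by $O(k)$. Every output therefore has order $O(m)$, and the claim follows from $m\eta\le\frac12$.

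(3) Let $\Sigma$ be the set of triples $(\ba,\bb,\bu)$ such that $c(\bb)p(\bu)$ occurs in $\phi_i^+(\ba)$. By \eqref{integral}, it is described by the conditions
\begin{equation}\label{support}
(a_i,b_i,u_i)\in\{(0,0,1),(1,1,0)\},\qquad(a_q,b_q,u_q)\notin\{(0,1,0),(1,0,1)\}\quad(q\ne i).
\end{equation}
Hence $|\Sigma|=2\cdot6^{m-1}$.

Call a product of three subsets of $\R$ a \textit{box}. We claim that a box contained in $\Sigma$ has at most $2^{m-1}$ elements. If it is non-empty, its projection to the coordinates $(a_q,b_q,u_q)$ is a subcube of $\{0,1\}^3$ all of whose points satisfy \eqref{support}. For $q\ne i$ this subcube avoids two antipodal vertices. Every two-dimensional face contains one of them, so the subcube has at most two points. For $q=i$ it is contained in a pair of antipodal vertices, so it is a single point. The box lies in the product of its $m$ projections, which proves the claim.

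Now take a subtraction-free program with $M$ multiplications. All polynomials that it computes have non-negative coefficients. For such a polynomial $x$, let $x_{jl}$ be its part of degree $j$ in $c$ and degree $l$ in $p$. Then $(x+y)_{11}=x_{11}+y_{11}$ and
\[
(xy)_{11}=x_{00}\,y_{11}+y_{00}\,x_{11}+x_{10}\,y_{01}+y_{10}\,x_{01}.
\]
Let $\Pi$ be the list of the $2M$ products $x_{10}y_{01}$ and $y_{10}x_{01}$ that arise from the multiplications. Inputs and constants have no part of bidegree $(1,1)$. By induction along the program, the part of bidegree $(1,1)$ of every result is a non-negative combination of members of $\Pi$. In particular, so is each $\phi_i^+(\ba)$. Fix one such combination for each $\ba$.

A member $\pi$ of $\Pi$ is a linear form in $c$ times a linear form in $p$. Assign to it the box of all $(\ba,\bb,\bu)$ such that $\pi$ has positive weight in the combination for $\ba$, the variable $c(\bb)$ occurs in the first form, and $p(\bu)$ occurs in the second. No terms cancel, so $\Sigma$ is the union of these $2M$ boxes. Therefore $2M\cdot2^{m-1}\ge2\cdot6^{m-1}$, that is, $M\ge3^{m-1}$.

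For $\phi_i^-$, the first condition in \eqref{support} becomes $(a_i,b_i,u_i)\in\{(1,0,0),(0,1,1)\}$. This is again an antipodal pair, and the same argument applies.
\end{proof}

\section{Generalizations of Theorem \ref{main}}\label{app:general}
\begin{proof}[Proof of Theorem \ref{coalitional}]
Fix $i$, and let $P$ and $\Q$ be as in \eqref{Owen}. For each block $Q\in\Q$, regard $\prod_{q\in Q}\{0,\dots,s_q\}$ as a single axis, with its elements numbered from $0$ in any order. Then $\R$ becomes a grid with the same $\ell$ cells, whose axes are indexed by $K':=P\sqcup\Q$. Note that $|K'|\le k$. Keep the same functions $c$ and $p$. The game \eqref{game} of the new grid is
\[
v'_\ba(R\sqcup S)=v_\ba(\bar R\cup S)\qquad(R\subseteq\Q,\ S\subseteq P).
\]
Thus \eqref{Owen} is a linear functional of $v'_\ba$. On a game $\chi_{A,C}$ with $A,C\subseteq K'$, its double sum is the product of a sum over $R$ and a sum over $S$. Evaluate the first by \eqref{Pascal} and the second by Lemma \ref{kernel}. The kernel is
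\begin{equation}\label{Owenkernel}
\kappa(A,C)=\alpha_1\big(|A\cap\Q|,\,|A\cap\Q|+|C\cap\Q|+1\big)\cdot\kappa_i^{\A_2}(A\cap P,\,C\cap P).
\end{equation}
We apply Lemma \ref{separable} to the new grid.

(1) For the Shapley and the Banzhaf weights, the first factor of \eqref{Owenkernel} is, respectively,
\[
\frac{|A\cap\Q|!\;|C\cap\Q|!}{(|(A\cup C)\cap\Q|+1)!}\qquad\text{and}\qquad2^{-|(A\cup C)\cap\Q|}.
\]
Both are separable. The second factor is a sum of two separable kernels, by the formulas in the proof of Lemma \ref{separable}. A product of separable kernels is separable, so $\rho=2$ suffices.

(2) Split \eqref{Owenkernel} into at most $2(k+1)^2$ summands, according to the values of $|A\cap\Q|$ and $|A\cap P|$ and to whether $i\in A$ or $i\in C$. Each summand is the indicator of a condition on $A$ times a function of $C$, so it is separable. Hence $\rho=O(k^2)$ suffices.

(3) Return to the original grid and apply \eqref{interaction} to $\chi_{A,C}$. Again the double sum factors. The alternating sum over $A\cap I\subseteq J\subseteq I\setminus C$ vanishes unless this interval consists of a single set, which happens exactly when $I\subseteq A\cup C$. The sum over $S$ is given by \eqref{Pascal}. So the kernel is
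\[
\one[I\subseteq A\cup C]\,(-1)^{|C\cap I|}\,\alpha\big(|A\setminus I|,\,|A\setminus I|+|C\setminus I|+1\big).
\]
As in (1), this is separable for the Shapley and the Banzhaf weights.
\end{proof}

\section{A remark on non-oblivious trees}\label{app:trees}
The bounds of Theorems \ref{main} and \ref{coalitional} in terms of $k$ and $\ell$ do not use obliviousness. For an arbitrary tree, they compute the piecewise constant marginal attributions of \cite[Theorem 3.2]{FMKR} in time nearly linear in the number of cells. A binary tree with $\LL$ leaves has $\sum_qs_q\le\LL-1$. By the inequality of arithmetic and geometric means, its whole Shapley or Owen table therefore costs
\[
O\Big(k^3\Big(1+\frac{\LL-1}{k}\Big)^k\Big)
\]
operations. The bound in \cite[Appendix G]{FMKR} is $3^{k-1}((\LL-1)/k)^k$ for a single Shapley value.

Two limitations remain for such trees. The probabilities of the cells are not stored in the model and must be estimated from data. Also, the number of cells can be exponential in $\LL$, and then leaf-by-leaf methods such as \cite{Lundberg20,WoodelfHD} can be much faster.

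\begin{thebibliography}{99}

\bibitem{BHKK}
A.~Bj\"orklund, T.~Husfeldt, P.~Kaski, and M.~Koivisto.
Fourier meets M\"obius: fast subset convolution.
In {\em Proceedings of the 39th ACM Symposium on Theory of Computing}, pages 67--74, 2007.

\bibitem{CatBoost}
A.~Dorogush, V.~Ershov, and A.~Gulin.
CatBoost: gradient boosting with categorical features support.
arXiv:1810.11363, 2018.

\bibitem{FMKR}
K.~Filom, A.~Miroshnikov, K.~Kotsiopoulos, and A.~Ravi Kannan.
On marginal feature attributions of tree-based models.
arXiv:2302.08434, 2023.

\bibitem{Gorji}
A.~Gorji, A.~Amrollahi, and A.~Krause.
SHAP values via sparse Fourier representation.
arXiv:2410.06300, 2024.

\bibitem{GrabischRoubens}
M.~Grabisch and M.~Roubens.
An axiomatic approach to the concept of interaction among players in cooperative games.
{\em International Journal of Game Theory}, 28:547--565, 1999.

\bibitem{JerrumSnir}
M.~Jerrum and M.~Snir.
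Some exact complexity results for straight-line computations over semirings.
{\em Journal of the ACM}, 29(3):874--897, 1982.

\bibitem{qshap}
Z.~Jiang, M.~Zhang, and D.~Zhang.
qshap: Fast Shapley decomposition of $R^2$ for gradient-boosted trees.
arXiv:2608.24104, 2026.

\bibitem{TreeGrad}
W.~Li, Y.~Yu, and B.~K.~H. Low.
TreeGrad-Ranker: Feature ranking via $O(L)$-time gradients for decision trees.
arXiv:2602.11623, 2026.

\bibitem{FastPD}
J.~Liu, T.~Steensgaard, M.~N. Wright, N.~Pfister, and M.~Hiabu.
Fast estimation of partial dependence functions using trees.
arXiv:2410.13448, 2024.

\bibitem{Lundberg20}
S.~M. Lundberg, G.~Erion, H.~Chen, A.~DeGrave, J.~M. Prutkin, B.~Nair, R.~Katz, J.~Himmelfarb, N.~Bansal, and S.-I. Lee.
From local explanations to global understanding with explainable AI for trees.
{\em Nature Machine Intelligence}, 2(1):56--67, 2020.

\bibitem{LundbergLee}
S.~M. Lundberg and S.-I. Lee.
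A unified approach to interpreting model predictions.
{\em Advances in Neural Information Processing Systems}, 30, 2017.

\bibitem{Woodelf}
A.~Nadel and R.~Wettenstein.
From decision trees to Boolean logic: A fast and unified SHAP algorithm.
arXiv:2511.09376, 2025.

\bibitem{Owen72}
G.~Owen.
Multilinear extensions of games.
{\em Management Science}, 18(5):64--79, 1972.

\bibitem{Owen77}
G.~Owen.
Values of games with a priori unions.
In {\em Mathematical Economics and Game Theory}, pages 76--88. Springer, 1977.

\bibitem{Schnorr}
C.~P. Schnorr.
A lower bound on the number of additions in monotone computations.
{\em Theoretical Computer Science}, 2(3):305--315, 1976.

\bibitem{Shapley}
L.~S. Shapley.
A value for $n$-person games.
In {\em Contributions to the Theory of Games II}, pages 307--317. Princeton University Press, 1953.

\bibitem{Tomar}
T.~S. Tomar.
Lower bounds for inner product and Kronecker powers: composite moduli, threshold gates, and linear circuits of every depth.
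arXiv:2612.00720, 2026.

\bibitem{vanRooij}
J.~M.~M. van Rooij, H.~L. Bodlaender, and P.~Rossmanith.
Dynamic programming on tree decompositions using generalised fast subset convolution.
In {\em Proceedings of the 17th European Symposium on Algorithms}, pages 566--577, 2009.

\bibitem{Quadrature}
R.~Wettenstein, R.~Mitchell, and P.~Yu.
Quadrature-TreeSHAP: Depth-independent TreeSHAP and Shapley interactions.
arXiv:2605.04497, 2026.

\bibitem{WoodelfHD}
R.~Wettenstein, A.~Nadel, and U.~Boker.
WOODELF-HD: Efficient background SHAP for high-depth decision trees.
arXiv:2604.10569, 2026.

\bibitem{Yates}
F.~Yates.
{\em The Design and Analysis of Factorial Experiments}.
Imperial Bureau of Soil Science, 1937.

\bibitem{Zern}
A.~Zern, K.~Broelemann, and G.~Kasneci.
Interventional SHAP values and interaction values for piecewise linear regression trees.
In {\em Proceedings of the 37th AAAI Conference on Artificial Intelligence}, 2023.

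\end{thebibliography}
\end{document}
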